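# The price of saving communication under second-order similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods for federated learning save communication by asking clients to compute more. Khaled and Jin (2022) asked whether this exchange is necessary for strongly convex problems under second-order similarity. We prove that it is, and we determine its form. We count three resources: participating clients, client contacts and total gradient evaluations. Up to logarithmic factors, the achievable costs are generated by three explicit points, for all values of the problem parameters.

For example, take $M$ clients with strong convexity $\mu$, smoothness $L$, similarity $\delta\in[\sqrt M\mu,\,L/\sqrt M]$ and gradient variance $\sigma^2$ at the optimum. The statistical accuracy $\sigma^2/(\mu^2M)$ can be reached with $\tilde O(M)$ contacts. It can also be reached with $\tilde O(M^{3/4}\sqrt{\delta/\mu}+\sqrt{L/\mu})$ gradient evaluations. However, every method with $o(M^{3/4}\sqrt{\delta/\mu})$ contacts needs $\Omega(\sqrt{ML/\mu})$ gradient evaluations, as many as if the clients were not similar at all. The lower bound holds on quadratics, for all randomized first-order protocols, with messages of any length.

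## 1 Introduction

In federated learning, a server coordinates $M$ clients that train a common model while keeping their data. The task is usually written as

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where only client $m$ can evaluate $f_m$. Messages are expensive, so federated methods contact few clients at a time and let each one take many local steps. Local steps are particularly effective when the clients have similar curvature.

**Assumption 1** (Second-order similarity). For all $x,y\in\mathbb R^d$,

$$\frac1M\sum_{m=1}^M\|\nabla(f_m-f)(x)-\nabla(f_m-f)(y)\|^2\le\delta^2\|x-y\|^2 .$$

Khaled and Jin (2022) studied Problem (1) with $\mu$-strongly convex clients. They showed that the stochastic proximal point method (SPPM) reaches squared distance $\epsilon$ from the solution with $\tilde O(\sigma^2/(\mu^2\epsilon))$ contacts, where $\sigma^2$ is the variance of the client gradients at the solution. Under Assumption 1, their Catalyzed SVRP needs $\tilde O(M+M^{3/4}\sqrt{\delta/\mu})$ contacts. Both methods solve an optimization problem at each contact, and the authors left open whether the extra computation can be avoided.

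There is good reason to expect that it can. With full participation, gradient sliding attains the optimal number of rounds and the optimal number of local gradients simultaneously (Kovalev et al., 2022). Moreover, separate lower bounds on communication and on computation cannot show that the two are in conflict. We ask:

> *Can one method be optimal in both communication and total computation under second-order similarity? If not, which combinations of the two are possible?*

### 1.1 Contributions

The answer to the first question is no. We answer the second up to logarithmic factors.

- **A joint lower bound (Theorem 2).** We prove one inequality that couples participation, communication and computation. It assumes nothing about linear spans, message length, memory or the choice of clients. A version of it holds under the stronger assumption that every client Hessian is within $\delta$ of the average.
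- **The complete tradeoff (Theorems 1 and 3).** Three methods match the inequality. One pays in local work, one in communication and one in participation. Every protocol costs at least as much as one of them in all three resources, so no intermediate method offers a polynomial gain.
- **Consequences for known methods.** At statistical accuracy, the communication cost of Catalyzed SVRP is the threshold below which similarity stops saving computation. Below that threshold, SPPM has optimal total computation. We also obtain the optimal communication cost for any limit on local steps per contact.

## 2 Related work

Throughout, we write

$$\kappa=\frac L\mu,\quad D=\frac\delta\mu,\quad N=\max\Big\{1,\frac{\sigma^2}{\mu^2\epsilon}\Big\},\quad n=\min\{M,N\},\quad \Lambda=\min\{\kappa,\sqrt M D\}.$$

| Method | Clients | Contacts | Gradient evaluations |
|---|---|---|---|
| SPPM | $n$ | $N$ | $N+\sqrt{N\kappa}$ |
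| Katyusha | $M$ | $M+\sqrt{M\kappa}$ | $M+\sqrt{M\kappa}$ |
| Catalyzed SVRP, AccSVRS (for $D\ge\sqrt M$) | $M$ | $M^{3/4}\sqrt D$ | $M^{3/4}\sqrt D+\sqrt{M\kappa}$ |
| $\mathsf{Loc}$ (**Theorem 1**) | $n$ | $\sqrt{nN}$ | $n+\sqrt{n\kappa}$ |
| $\mathsf{Com}$ (**Theorem 1**) | $n$ | $n+\sqrt{n\Lambda}$ | $n+\sqrt{n\Lambda}+\sqrt\kappa$ |
| $\mathsf{Par}$ (**Theorem 1**) | $n+D^2$ | $n+D^2$ | $n+D^2+\sqrt\kappa$ |

*Table 1: Costs of reaching squared distance $\epsilon$, up to logarithmic factors. Proximal steps are computed by accelerated gradient descent. By Theorem 3, every protocol costs at least as much as one of the last three rows.*

**Optimization under similarity.** DANE (Shamir et al., 2014) introduced corrected local solves, and Arjevani and Shamir (2015) gave lower bounds on rounds. Kovalev et al. (2022) matched these bounds with optimal local work, building on gradient sliding (Lan, 2016). With client sampling, Lin et al. (2023) removed the extra logarithm of Catalyzed SVRP with AccSVRS. They also proved a matching communication lower bound in a proximal incremental oracle framework. R. Wang (2026) studied capped participation and proved lower bounds for zero-respecting methods, with local computation free of charge. None of these lower bounds couples communication with computation.

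**Lower bounds and tradeoffs.** Woodworth and Srebro (2016) determined the oracle complexity of convex finite sums. Woodworth et al. (2021) characterized the interplay of rounds and local steps for identical clients with noisy gradients. Our gradients are exact, and we charge for the total number of evaluations. M. Wang (2026) characterized a tradeoff between bias and conditioning for fixed local-update rules, without charging for gradient evaluations. To our knowledge, no earlier result shows that optimal communication and optimal total computation are incompatible under Assumption 1.

**Tools from earlier work.** Our upper bounds are assembled from known components: Catalyst (Lin et al., 2015), SAGA (Defazio et al., 2014), Katyusha (Allen-Zhu, 2017), the PAGE estimator (Li et al., 2021), and Moreau smoothing as used by Woodworth and Srebro (2016). Independent clients for the gradient estimate and the proximal step appear in FedDANE (Li et al., 2019) and, for quadratics, in R. Wang (2026).

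In the lower bound, the reduction to linear spans follows the rotation arguments of Nemirovsky and Yudin (1983) and Chewi et al. (2023). The hard instance lives on a truncated free product of paths, a structure familiar from free probability (Voiculescu et al., 1992).

## 3 Preliminaries

**Assumption 2.** Each $f_m$ is $\mu$-strongly convex and $L$-smooth. The minimizer $x_*$ of $f$ satisfies $\|x_*\|\le R$ and $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma^2$.

We fix $M\ge2$, $0<\mu\le L$, $0\le\delta\le L$, $\sigma\ge0$ and $0<\epsilon\le R^2/100$. An *instance* is a family of functions, in any dimension, that satisfies Assumptions 1 and 2.

A *protocol* knows these parameters and makes a sequence of oracle calls. Each call chooses a client $m$ and a point $x$, and receives $(f_m(x),\nabla f_m(x))$. The choices and the output $\hat x$ may depend arbitrarily on earlier answers and on random bits. We measure three costs:

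- **participation**, the number of distinct clients called;
- **communication**, the number of *contacts*, meaning maximal runs of consecutive calls to one client;
- **computation**, the total number of calls.

A triple $(S,K,W)$ is *achievable* if some protocol has, on every instance, expected costs at most $S$, $K$ and $W$ respectively, and $\mathbb E\|\hat x-x_*\|^2\le\epsilon$.

This model covers parallel server–client methods. The calls that a client makes between two of its messages can be executed consecutively, so the number of contacts is at most the number of messages. Our lower bounds therefore allow messages of any length. Our algorithms exchange $O(1)$ vectors per contact.

The notation $\tilde O$ hides factors polylogarithmic in $\kappa$, $N$ and $R^2/\epsilon$. The letters $c,C$ and the symbol $\gtrsim$ refer to positive absolute constants.

## 4 Algorithms and theory

We first describe the three methods, then state the lower bound, and finally combine them. Full proofs are in the supplementary material.

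### 4.1 Three ways to pay

**Theorem 1** (Upper bounds). *Each of the following triples is achievable up to a polylogarithmic factor:*

$$\begin{aligned}
\mathsf{Loc}&=\big(n,\ \sqrt{nN},\ n+\sqrt{n\kappa}\big),\\
\mathsf{Com}&=\big(n,\ n+\sqrt{n\Lambda},\ n+\sqrt{n\Lambda}+\sqrt\kappa\big),\\
\mathsf{Par}&=\big(n+D^2,\ n+D^2,\ n+D^2+\sqrt\kappa\big).
\end{aligned}$$

**Paying in local work.** For $\mathsf{Loc}$, we sample $O(n)$ clients and minimize the average of their Moreau envelopes. Each contact requires a local solve, and similarity is not used. When $N\le M$, SPPM has the same cost.

**Paying in participation.** For $\mathsf{Par}$, many fresh clients each evaluate one or two gradients. A single client per iteration performs a local solve on behalf of all of them.

> **Algorithm 1.** Parameters: $\nu=\mu/2$, $\gamma=\mu+1000\delta^2/\mu$, $\alpha=\sqrt{\nu/\gamma}$, $b=\lceil C/\alpha\rceil$ and $b_0=\lceil C(N+D^2)\rceil$.
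>
> A *refresh* at $y$ averages $\nabla f_m(y)$ over $b_0$ independent uniform clients, or computes $\nabla f(y)$ exactly if $b_0\ge M$. Start from $x_0=v_0=y_0$, and let $g_0$ be a refresh at $y_0$. For $t=0,1,\dots$:
>
> 1. A fresh uniform client $m$ computes
> $$p_t\approx\arg\min_x\Big\{f_m(x)+\langle g_t-\nabla f_m(y_t),x\rangle+\frac\gamma2\|x-y_t\|^2\Big\}.$$
> 2. With $h_t=\gamma(y_t-p_t)$, the server sets
> $$x_{t+1}=y_t-\frac{h_t}\gamma,\quad v_{t+1}=(1-\alpha)v_t+\alpha y_t-\frac\alpha\nu h_t,\quad y_{t+1}=\frac{x_{t+1}+\alpha v_{t+1}}{1+\alpha}.\tag{2}$$
> 3. With probability $\alpha$, let $g_{t+1}$ be a refresh at $y_{t+1}$. Otherwise, obtain $g_{t+1}$ by adding to $g_t$ the average of $\nabla f_m(y_{t+1})-\nabla f_m(y_t)$ over $b$ independent uniform clients.

**Paying in communication.** For $\mathsf{Com}$, we sample $O(n)$ clients once and contact them repeatedly, running Algorithm 1 inside Catalyst. When $\Lambda=\kappa$, we run Katyusha on the sample instead.

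### 4.2 A joint lower bound

The next theorem is our main result. It says that one of the three payments must be made in full. A fraction with zero denominator is read as $+\infty$.

**Theorem 2** (Joint lower bound). *Every achievable triple satisfies*

$$\frac S{D^2}+\frac K{\sqrt{n\Lambda}}+\frac W{\sqrt{n\kappa}}\ \ge\ c.\tag{3}$$

*If the protocol is only required to work on instances with $\|\nabla^2f_m-\nabla^2f\|_{\rm op}\le\delta$ for every $m$, then*

$$\frac K{\sqrt{nD}}+\frac W{\sqrt{n\kappa}}\ \ge\ c.\tag{4}$$

*Both statements hold already for quadratic instances.*

**Idea of the proof.** The usual hard instance splits one chain between two clients. They pull against each other at the optimum, so $\sigma$ grows with the length of the chain. Such an instance is hard however much the clients compute, so it cannot exhibit a tradeoff.

Our instance has $\Theta(n)$ blocks, each assigned to a group of clients. Any member of a group can solve its block alone. Each client has a chain that alternates private links with long paths shared by all clients. Crossing a shared path takes either many local steps or a new contact. A client that crosses alone helps only its own block, whereas a client working for everyone crosses the paths of all blocks at once.

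To prove that nothing cheaper exists, we exhibit a linear functional that vanishes on every vector the protocol can reach and is large at $x_*$. The functional is preserved because every client's chain is attached at every vertex of every other client's chain.

### 4.3 The complete tradeoff

**Theorem 3** (The achievable region). *Every achievable triple is coordinatewise at least $c\cdot\mathsf{Loc}$, or at least $c\cdot\mathsf{Com}$, or at least $c\cdot\mathsf{Par}$.*

Together with Theorem 1, this determines the achievable region up to polylogarithmic factors.

**Statistical accuracy.** If the clients are drawn from a population, the solution of (1) can lie at squared distance of order $\sigma^2/(\mu^2M)$ from the population solution. This makes $N=M$ a natural target.

**Corollary 4.** *Let $N=M$ and $\sqrt M\le D\le\kappa/\sqrt M$. The optimal communication is $\tilde\Theta(M)$, and the optimal computation is $\tilde\Theta(M^{3/4}\sqrt D+\sqrt\kappa)$. Every achievable triple satisfies*

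$$K\gtrsim M^{3/4}\sqrt D\qquad\text{or}\qquad W\gtrsim\sqrt{M\kappa}.$$

This follows by substituting $\Lambda=\sqrt MD$ and noting that $M\le M^{3/4}\sqrt D\le\min\{D^2,\sqrt{M\kappa}\}$.

For example, let $D=M^2$ and $\kappa=M^4$. The separate optima are $\tilde\Theta(M)$ contacts and $\tilde\Theta(M^2)$ evaluations. The best pairs $(K,W)$ are $(M,M^{5/2})$ and $(M^{7/4},M^2)$. Even if every Hessian is within $\delta$ of the average, (4) forces $K\gtrsim M^{3/2}$ or $W\gtrsim M^{5/2}$. Every protocol therefore misses one of the two optima by a factor $\tilde\Omega(\sqrt M)$.

**High accuracy.** If $N\ge\max\{M,\Lambda\}$, then $\mathsf{Com}$ is at most a constant times each of the other two triples, and the conflict disappears. An analysis that takes the worst case over $\sigma$ cannot detect it.

**The value of local steps.** Suppose each exchange with a client allows at most $H$ gradient evaluations. The optimal number of exchanges is

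$$\tilde\Theta\Big(\min\Big\{\sqrt{nN}+\frac{\sqrt{n\kappa}}H,\ \ n+\min\{D^2,\sqrt{n\Lambda}\}+\frac{\sqrt\kappa}H\Big\}\Big).$$

For the lower bound, a method with $K$ exchanges achieves $(K,K,HK)$, so Theorem 3 applies. For the upper bound, split each local solve in Theorem 1 into pieces of length $H$.

## 5 Conclusion

Under second-order similarity, the exchange of computation for communication cannot be avoided in general. The options are to compute more, to communicate more or to involve more clients, and mixing them gives no polynomial gain.

We do not determine the logarithmic factors, and we do not claim that the threshold $\sqrt{nD}$ in (4) is sharp. We also measure error by squared distance, as in the guarantees for SPPM and SVRP. Our lower bounds transfer to function-value accuracy $\mu\epsilon/2$, but we have not determined the achievable region for that criterion.

# Supplementary Material

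## A Basic facts and notation

The Moreau envelope of a convex function $F$ is $F^\gamma(y)=\min_x\{F(x)+\frac\gamma2\|x-y\|^2\}$. The minimum is attained at $\operatorname{prox}_{F/\gamma}(y)$. We use the following standard facts.

- The envelope satisfies $F^\gamma\le F$ and has the same minimizers as $F$. It is $\gamma$-smooth, with $\nabla F^\gamma(y)=\gamma(y-\operatorname{prox}_{F/\gamma}(y))$.
- If $F$ is $\mu$-strongly convex, then $F^\gamma$ is $\frac{\mu\gamma}{\mu+\gamma}$-strongly convex.
- A convex $\gamma$-smooth function $G$ satisfies $\|\nabla G\|^2\le2\gamma(G-\min G)$. Hence $\sqrt{G-\min G}$ is $\sqrt{\gamma/2}$-Lipschitz.

**Local solves.** Each local problem below is $f_m$ plus a quadratic with Hessian $\gamma I$. The client runs accelerated gradient descent until the gradient norm is at most $\zeta$. The result is then within $\zeta/\gamma$ of the minimizer. If the initial gradient is $g$, this takes

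$$O\Big(\sqrt{1+L/\gamma}\,\log\big(2+\kappa\|g\|/\zeta\big)\Big)$$

calls (Nesterov, 2018, Section 2.2).

We always take $\zeta^2/(\mu^2\epsilon)$ to be an inverse polynomial in $\kappa$ and $N$. The Lyapunov bounds below show that $\mathbb E\|g\|^2/(\mu^2\epsilon)$ is polynomial in $\kappa$, $N$ and $R^2/\epsilon$. By Jensen's inequality, a local solve costs $\tilde O(\sqrt{1+L/\gamma})$ calls in expectation.

## B Algorithm-independent results

### B.1 Acceleration with errors

**Lemma 1.** *Let $G$ be $\nu$-strongly convex and $\gamma$-smooth with minimizer $x_*$, and let $\alpha=\sqrt{\nu/\gamma}$. Run (2) from $x_0=v_0=y_0$ with $h_t=\nabla G(y_t)+e_t$. Put $V_t=G(x_t)-G(x_*)+\frac\nu2\|v_t-x_*\|^2$. Then*

$$V_{t+1}\le\Big(1-\frac\alpha2\Big)V_t+\frac{3\alpha}\nu\|e_t\|^2.\tag{5}$$

*Moreover, $x_t$, $v_t$ and $y_t$ lie within squared distance $2V_t/\nu$ of $x_*$, and*

$$\|\nabla G(y_t)\|^2\le18\gamma V_t,\qquad\|y_{t+1}-y_t\|^2\le\frac{78}\gamma\Big(V_t+\frac{\|e_t\|^2}\nu\Big).\tag{6}$$

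*Proof.* First suppose $e_t=0$, and write $g=\nabla G(y_t)$. Smoothness gives $G(x_{t+1})\le G(y_t)-\|g\|^2/(2\gamma)$. Since $\alpha(v_t-y_t)=y_t-x_t$, expanding the square gives

$$\begin{aligned}\tfrac\nu2\|v_{t+1}-x_*\|^2\le{}&(1-\alpha)\big[\tfrac\nu2\|v_t-x_*\|^2+\langle g,x_t-y_t\rangle\big]\\&+\alpha\big[\tfrac\nu2\|y_t-x_*\|^2+\langle g,x_*-y_t\rangle\big]+\tfrac1{2\gamma}\|g\|^2.\end{aligned}$$

Adding the two bounds and using strong convexity yields $V_{t+1}\le(1-\alpha)V_t$.

An error $e_t$ moves $x_{t+1}$ by $\|e_t\|/\gamma$ and $v_{t+1}$ by $\alpha\|e_t\|/\nu$. It therefore changes $\sqrt{V_{t+1}}$ by at most $\|e_t\|/\sqrt\gamma$. The inequality $(a+a')^2\le(1+\frac\alpha2)a^2+\frac3\alpha a'^2$ now gives (5).

The distance bounds follow from strong convexity. They imply $\|y_t-x_t\|^2\le\alpha^2\|v_t-x_t\|^2\le8V_t/\gamma$. Thus $\|\nabla G(y_t)\|\le\sqrt{2\gamma V_t}+\sqrt{8\gamma V_t}$, which is the first part of (6). For the second part, use (5) in

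$$\|y_{t+1}-y_t\|^2\le3\Big(\frac{8V_{t+1}}\gamma+\frac{18V_t}\gamma+\frac{\|e_t\|^2}{\gamma^2}\Big).\qquad\square$$

**The Catalyst loop.** Let $F$ be $\frac\mu2$-strongly convex, and let $\lambda\ge\mu$. Apply Lemma 1 with $G=F^\lambda$, $\gamma=\lambda$ and $\nu=\mu/3$. Suppose that each $\operatorname{prox}_{F/\lambda}(y_t)$ is computed with mean squared error at most $c\mu^2\epsilon/\lambda^2$. Then

$$\mathbb EV_t\le(1-\alpha/2)^t\,\mathbb EV_0+18c\mu\epsilon.$$

For small $c$, we reach mean squared distance $\epsilon/4$ from the minimizer of $F$ in $\tilde O(\sqrt{\lambda/\mu})$ steps. By induction on $t$, this bound and (6) also control the initial distance in each subproblem. A linearly convergent inner method started at $y_t$ therefore attains the required error at logarithmic overhead.

### B.2 Sampling and smoothing

**Lemma 2.** *Let $\mathcal S$ be a uniformly random set of $n'=\min\{M,\lceil100N\rceil\}$ clients. Let $\gamma\in[100\mu N,\infty]$, with $f_m^\infty=f_m$. The minimizer $\tilde x$ of $\frac1{n'}\sum_{m\in\mathcal S}f_m^\gamma$ satisfies $\mathbb E\|\tilde x-x_*\|^2\le\epsilon/4$. Also, the functions $(f_m)_{m\in\mathcal S}$ satisfy Assumption 1 with constant $\delta\sqrt{M/n'}$.*

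*Proof.* Put $g_m=\nabla f_m(x_*)$. For all $x,y$,

$$\langle g_m,x-y\rangle+\tfrac\gamma4\|x-y\|^2\ge-\tfrac1\gamma\|g_m\|^2,\qquad\tfrac\mu2\|x-x_*\|^2+\tfrac\gamma4\|x-y\|^2\ge\tfrac\mu4\|y-x_*\|^2 .$$

Together with strong convexity of $f_m$, these give

$$f_m^\gamma(y)\ge f_m(x_*)+\langle g_m,y-x_*\rangle+\tfrac\mu4\|y-x_*\|^2-\tfrac1\gamma\|g_m\|^2.$$

This also holds for $\gamma=\infty$. Average it over $\mathcal S$ at $y=\tilde x$, and use the optimality of $\tilde x$ together with $f_m^\gamma(x_*)\le f_m(x_*)$. With $\bar g=\frac1{n'}\sum_{m\in\mathcal S}g_m$, Young's inequality gives

$$\|\tilde x-x_*\|^2\le\frac{16\|\bar g\|^2}{\mu^2}+\frac8{\mu\gamma n'}\sum_{m\in\mathcal S}\|g_m\|^2.$$

We have $\bar g=0$ if $n'=M$, and $\mathbb E\|\bar g\|^2\le\sigma^2/n'$ otherwise. The expectation of the right side is thus at most $0.24\epsilon$.

For the last claim, the variance of $\nabla f_m(x)-\nabla f_m(y)$ over $\mathcal S$ is at most its second moment about $\nabla f(x)-\nabla f(y)$. This moment is at most $(M/n')\delta^2\|x-y\|^2$. $\square$

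### B.3 From protocols to linear spans

Consider a quadratic instance $f_m(x)=\frac12x^\top Q_mx-b_m^\top x$ on $\mathbb R^p$. A *schedule* is a finite sequence of clients $m_1,m_2,\dots$. It generates the subspaces

$$\mathcal V_0=\{0\},\qquad\mathcal V_t=\mathcal V_{t-1}+Q_{m_t}\mathcal V_{t-1}+\operatorname{span}\{b_{m_t}\}.$$

We write $\mathcal V$ for the last of them.

**Lemma 3.** *If $(S,K,W)$ is achievable, then every quadratic instance has a schedule with at most $5S$ clients, $5K$ contacts and $5W$ calls such that $\operatorname{dist}(x_*,\mathcal V)^2\le10\epsilon$.*

*Proof.* Let $T=\lfloor5W\rfloor$ and $s=20p(T+1)$. Identify $\mathbb R^{ps}$ with the $p\times s$ matrices. Define a lifted instance with gradients $X\mapsto Q_mX-b_me_1^\top$ and value zero at the origin. Its minimizer is $x_*e_1^\top$. Rotate it by a Haar-distributed orthogonal map $U$ of $\mathbb R^{ps}$. Lifting and rotating preserve all the parameters, including each $\|\nabla^2f_m-\nabla^2f\|_{\rm op}$.

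Run the protocol on the rotated instance for at most $T$ calls. By Markov's inequality, with probability at least $1/5$ it halts within the three stated budgets and has squared error at most $5\epsilon$.

We generate $U$ as the protocol runs. At each time, $U$ has been revealed on a subspace $Y$. Given the past, it is uniform among the orthogonal maps with that restriction. Suppose the protocol calls client $m$ at $x$, and let $x''$ be the component of $x$ orthogonal to $UY$. Then $U^\top x''$ is uniform on a sphere in $Y^\perp$. We generate it as a multiple of the projection onto $Y^\perp$ of a fresh standard Gaussian matrix $\Gamma_t$. Hence

$$X:=U^\top x\in Y+\operatorname{span}\{\Gamma_t\}.$$

We then enlarge $Y$ by $X$, $Q_mX$ and $b_me_1^\top$, and reveal $U$ there. This determines both the gradient and the function value. The added vectors are functions of what was already revealed, so the conditional law of $U$ keeps its form. We treat the output $\hat x$ as one more query point.

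Let $\mathcal R\subseteq\mathbb R^s$ be spanned by the rows of $\Gamma_1,\dots,\Gamma_{T+1}$. By induction, after $t$ calls each element of $Y$ has the form $ve_1^\top+Z$, where $v\in\mathcal V_t$ and the rows of $Z$ lie in $\mathcal R$. The same is true of $U^\top\hat x$, with $v\in\mathcal V$. Multiplying on the right by the projector onto $\mathcal R^\perp$ gives

$$\|U^\top\hat x-x_*e_1^\top\|^2\ge\operatorname{dist}(x_*,\mathcal V)^2\operatorname{dist}(e_1,\mathcal R)^2 .$$

The squared projection of $e_1$ onto $\mathcal R$ has mean at most $p(T+1)/s=1/20$. Thus $\operatorname{dist}(e_1,\mathcal R)^2\ge1/2$ with probability at least $9/10$. This event intersects the earlier one, and any outcome in the intersection gives the schedule. $\square$

## C Proof of Theorem 1

### C.1 The triple $\mathsf{Par}$

Apply Lemma 1 to Algorithm 1 with $G=f^\gamma$. Let $z=\operatorname{prox}_{f/\gamma}(y_t)$, so that $\gamma(y_t-z)=\nabla f(z)$. The gradient of the local objective at $z$ is

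$$[g_t-\nabla f(y_t)]+[\nabla(f_m-f)(z)-\nabla(f_m-f)(y_t)].$$

By strong convexity, $\|e_t\|=\gamma\|p_t-z\|$ is at most the norm of this vector plus $\zeta$. The point $z$ does not depend on the sampled client, so Assumption 1 applies to the second bracket, which has mean zero.

Write $\bar V_t=\mathbb EV_t$ and $\xi_t=\mathbb E\|g_t-\nabla f(y_t)\|^2$. By (6) and the choice of $\gamma$,

$$\mathbb E\|e_t\|^2\le2\xi_t+\frac{36\delta^2}\gamma\bar V_t+2\zeta^2\le2(\xi_t+\zeta^2)+\frac\nu{12}\bar V_t.\tag{7}$$

Substituting into (5) gives

$$\bar V_{t+1}\le\Big(1-\frac\alpha4\Big)\bar V_t+\frac{6\alpha}\nu(\xi_t+\zeta^2).\tag{8}$$

The variance of $\nabla f_m(y)$ is at most $2\sigma^2+2\delta^2\|y-x_*\|^2$. Hence the estimator satisfies

$$\xi_{t+1}\le(1-\alpha)\xi_t+\frac{\delta^2}b\,\mathbb E\|y_{t+1}-y_t\|^2+\frac\alpha{b_0}\Big(2\sigma^2+\frac{4\delta^2}\nu\bar V_{t+1}\Big).$$

Now use (6), (7) and (8), together with $\delta^2/\gamma\le\nu$, $b\ge C/\alpha$ and $b_0\ge CD^2$. For $C$ large enough,

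$$\xi_{t+1}\le\Big(1-\frac\alpha2\Big)\xi_t+\frac{\alpha\nu}{200}\bar V_t+\alpha\Big(\zeta^2+\frac{2\sigma^2}{b_0}\Big).$$

The function $\Phi_t=\bar V_t+24\xi_t/\nu$ therefore satisfies

$$\Phi_{t+1}\le\Big(1-\frac\alpha8\Big)\Phi_t+\frac{48\alpha}\nu\Big(\zeta^2+\frac{\sigma^2}{b_0}\Big).$$

Unrolling this recursion gives

$$\mathbb E\|x_t-x_*\|^2\le O(1+D^2)\Big(1-\frac\alpha8\Big)^t\|x_0-x_*\|^2+O\Big(\frac{\zeta^2+\sigma^2/b_0}{\mu^2}\Big).\tag{9}$$

If refreshes are exact, the term in $\sigma$ is absent. Starting at $x_0=0$, we reach accuracy $\epsilon$ in $\tilde O(1/\alpha)$ iterations.

An iteration uses $O(1/\alpha+\alpha\min\{b_0,M\})$ contacts in expectation, and one local solve. Since $\alpha^{-2}=O(1+D^2)$, the total number of contacts is $\tilde O(n+D^2)$. The local solves add $\tilde O(\alpha^{-1}\sqrt{1+L/\gamma})=\tilde O(D+\sqrt\kappa)$ calls. This proves that $\mathsf{Par}$ is achievable.

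### C.2 The triple $\mathsf{Com}$

Draw $\mathcal S$ as in Lemma 2, and let $F=\frac1{n'}\sum_{m\in\mathcal S}f_m$. It suffices to find the minimizer of $F$ with mean squared error $\epsilon/4$. Katyusha does this with $\tilde O(n+\sqrt{n\kappa})$ gradient calls (Allen-Zhu, 2017). This settles the case $\Lambda=\kappa$.

Otherwise, put $\delta'=\delta\sqrt{M/n'}$ and run the Catalyst loop with $\lambda=\mu+\delta'/\sqrt{n'}$. Each subproblem has $n'$ clients, strong convexity at least $\lambda$, smoothness $L+\lambda$, and similarity $\delta'\le\lambda\sqrt{n'}$. Solve it by Algorithm 1 with these parameters and exact refreshes. By (9), this takes $\tilde O(n')$ contacts and $\tilde O(n'+\sqrt{L/\lambda})$ calls.

There are $\tilde O(\sqrt{\lambda/\mu})$ subproblems, and

$$n'\sqrt{\lambda/\mu}\le n'+\sqrt{n'\sqrt MD}=O\big(n+\sqrt{n\Lambda}\big).$$

The terms $\sqrt{L/\lambda}$ sum to $\tilde O(\sqrt\kappa)$. This gives $\mathsf{Com}$.

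### C.3 The triple $\mathsf{Loc}$

If $N\ge\kappa$, Katyusha on $\mathcal S$ again suffices. Otherwise, let $\gamma=100\mu N$ and $F=\frac1{n'}\sum_{m\in\mathcal S}f_m^\gamma$. By Lemma 2 it is enough to minimize $F$. One contact with $\tilde O(\sqrt{\kappa/N})$ calls computes $\nabla f_m^\gamma(x)$ to error $\zeta$.

Run the Catalyst loop with $\lambda=\mu+\gamma/n'$. A subproblem is the average $\psi$ of the functions $\psi_m=f_m^\gamma+\frac\lambda2\|\cdot-y\|^2$. These are $\lambda$-strongly convex and $\beta$-smooth, where $\beta=\gamma+\lambda\le2n'\lambda$. Let $z$ minimize $\psi$.

We solve the subproblem by SAGA with stepsize $\eta=1/(6\beta)$, and check that it tolerates the errors. SAGA keeps a table $(w_m)$ with mean $\bar w$, initialized with the gradients at $y$. It samples $m$ and sets

$$x^+=x-\eta(\nabla\psi_m(x)-w_m+\bar w),\qquad w_m^+=\nabla\psi_m(x).$$

Put

$$Z=\langle\nabla\psi(x),x-z\rangle,\qquad U=\frac1{n'}\sum_m\|w_m-\nabla\psi_m(z)\|^2,\qquad\Psi=\|x-z\|^2+4n'\eta^2U.$$

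Cocoercivity gives $\mathbb E\|\nabla\psi_m(x)-\nabla\psi_m(z)\|^2\le\beta Z$, and strong convexity gives $Z\ge\lambda\|x-z\|^2$. An exact step therefore satisfies

$$\mathbb E\Psi^+\le\|x-z\|^2-(2\eta-6\eta^2\beta)Z+(4n'-2)\eta^2U\le\Big(1-\frac1{12n'}\Big)\Psi .$$

A gradient error of size $\zeta$ changes $\sqrt{\Psi^+}$ by at most $\sqrt5\eta\zeta$. By Minkowski's inequality, $\sqrt{\mathbb E\Psi}$ decreases at rate $1-1/(24n')$ to a level $O(n'\eta\zeta)$. For inverse-polynomial $\zeta$, each subproblem thus needs $\tilde O(n')$ contacts.

In total we use $\tilde O(n'\sqrt{\lambda/\mu})=\tilde O(\sqrt{nN})$ contacts and $\tilde O(\sqrt{nN}\sqrt{\kappa/N})=\tilde O(\sqrt{n\kappa})$ calls. $\square$

## D Proofs of Theorems 2 and 3

Let $(S,K,W)$ be achievable. Participation never exceeds communication, and communication never exceeds computation. After decreasing $S$ and $K$ if necessary, we may assume $S\le K\le W$. Put $r^2=100\epsilon$.

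### D.1 Groups and blocks

Let $B=\lceil n/300\rceil$, so that $B\le n$. Split the clients into groups $\mathcal G_1,\dots,\mathcal G_B$ of sizes $M_i\in[M/(2B),2M/B]$. Put

$$a_i=\mu M/M_i\le2\mu B.$$

The space is an orthogonal sum of $B$ blocks, with projectors $\Pi_i$. The solution will be $\theta=\sum_i\theta_i$, where $\theta_i$ lies in block $i$ and $\|\theta_i\|^2=r^2/B$. We will arrange that

$$\nabla f_m(\theta)=\mu\theta-a_i\theta_i\qquad(m\in\mathcal G_i).\tag{10}$$

These vectors average to zero, so $x_*=\theta$. They vanish if $B=1$. If $B\ge2$, their mean squared norm is

$$\frac{\mu r^2}B\sum_ia_i-\mu^2r^2\le(2B-1)\mu^2r^2\le300(B-1)\mu^2\epsilon\le\sigma^2.$$

Thus (10) ensures the conditions on $x_*$ in Assumption 2.

As a first application, take one-dimensional blocks and $f_m(x)=\frac\mu2\|x\|^2-a_i\langle\theta_i,x\rangle$. Here all Hessians are equal. The space $\mathcal V$ misses every block whose group is never called. Lemma 3 gives $r^2(1-5S/B)\le10\epsilon$, and so

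$$S\gtrsim n.\tag{11}$$

### D.2 The hard instance

Set

$$J=\big\lfloor10^{-3}\sqrt{\Lambda/n}\big\rfloor,\qquad P=\min\{J,\ 10^{-6}D^2/n\}.$$

If $J<2$ or $P<1$, then (3) follows from $K\ge S\gtrsim n$. We therefore assume $J\ge2$ and $1\le P\le J$. Put

$$\Delta=200\mu BJ^2,\qquad\ell=\big\lfloor\sqrt{L/(16\Delta)}\big\rfloor,\qquad T=\lfloor5W\rfloor .$$

Then $\mu\le\Delta\le2\cdot10^{-4}\min\{L,\sqrt M\delta\}$. In particular, $\ell\ge1$.

**Coordinates.** Fix a block $i$. A *letter* is a pair $(m,j)$, with *color* $m\in\mathcal G_i$ and *depth* $j\in\{1,\dots,J\}$. A *word* is a sequence of at most $T+1$ letters in which adjacent letters have different colors. The block contains one copy of $\mathbb R^{3\ell}$ for each word, including the empty word.

Let $\mathbf e\in\mathbb R^{3\ell}$ be the unit vector with equal positive entries. We let $\theta_i$ equal $(r/\sqrt B)\mathbf e$ on the empty word and zero elsewhere. For $x\in\mathbb R^{3\ell}$, let $x^\perp$ be its component orthogonal to $\mathbf e$, and define

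$$\operatorname{in}(x)=\frac1{\sqrt\ell}\sum_{k=1}^{\ell}x[k],\qquad\operatorname{out}(x)=\frac1{\sqrt\ell}\sum_{k=2\ell+1}^{3\ell}x[k].$$

These functionals are orthonormal, and both equal $1/\sqrt3$ at $\mathbf e$.

**The shared matrix.** The matrix $A$ acts on every word of every block as $L/16$ times the Laplacian of the path on $3\ell$ nodes. This Laplacian has kernel spanned by $\mathbf e$ and norm at most $4$. Its second eigenvalue is $4\sin^2(\pi/(6\ell))\ge\ell^{-2}$. Hence $A\theta=0$ and $\|A\|\le L/4$, and on each word

$$x^\top Ax\ge\Delta\|x^\perp\|^2.\tag{12}$$

**The private matrices.** Fix $m\in\mathcal G_i$. Each word $w$ of length at most $T$ that does not end in color $m$ is the *base* of an *$m$-chain*

$$w,\quad w(m,1),\quad w(m,2),\quad\dots,\quad w(m,J).$$

The $m$-chains are disjoint. The words they do not cover have length $T+1$, and we call them *leaves*. Set

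$$u_0=1,\quad u_1=P^{-1/2},\quad u_2=\dots=u_J=J^{-1/2}.$$

If a vector has components $x_0,\dots,x_J$ along an $m$-chain, put

$$d_j=\frac{\operatorname{out}(x_j)}{u_j}-\frac{\operatorname{in}(x_{j+1})}{u_{j+1}}\quad(0\le j<J),\qquad d_J=\frac{\operatorname{out}(x_J)}{u_J}.$$

The symmetric matrix $E_m$ is zero outside block $i$ and equals $2\mu BI$ on the leaves. On each $m$-chain, its quadratic form is

$$\frac\Delta{J^2}d_0^2+\frac\Delta J\sum_{j=1}^Jd_j^2.\tag{13}$$

The terms of (13) are squares of mutually orthogonal linear forms, each of squared norm at most $2\Delta$. Therefore $0\preceq E_m\preceq2\Delta I$.

**The functions.** For $m\in\mathcal G_i$, define

$$Q_m=\mu I+A+E_m-a_i\Pi_i,\qquad b_m=E_m\theta.$$

Since $A\theta=0$, identity (10) holds.

### D.3 The instance satisfies the assumptions

**Strong convexity.** We show that $A+E_m\succeq2\mu BI$ on block $i$. Since $a_i\le2\mu B$, this gives $Q_m\succeq\mu I$. The claim is clear on the leaves. On an $m$-chain, (12) and (13) bound the quadratic form of $A+E_m$ from below by $\Delta\mathcal E$, where

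$$\mathcal E=\frac{d_0^2}{J^2}+\frac1J\sum_{j=1}^Jd_j^2+\sum_{j=0}^J\|x_j^\perp\|^2 .$$

Write $x_j=\sqrt3s_j\mathbf e+x_j^\perp$. Both $\operatorname{in}(x_j)$ and $\operatorname{out}(x_j)$ are within $\|x_j^\perp\|$ of $s_j$. Telescoping and then applying Cauchy–Schwarz gives

$$\frac{|s_j|}{u_j}\le\sum_{k=0}^J|d_k|+2\sum_{k=0}^J\frac{\|x_k^\perp\|}{u_k}\le\Big(2J^2+4\sum_{k=0}^Ju_k^{-2}\Big)^{1/2}\sqrt{\mathcal E}\le\sqrt{10J^2\mathcal E}.$$

Since $\sum_ju_j^2\le3$, we get $\sum_j\|x_j\|^2\le90J^2\mathcal E+\mathcal E\le100J^2\mathcal E$. The claim follows from $\Delta/(100J^2)=2\mu B$.

**Smoothness.** We have $Q_m\preceq(\mu+L/4+2\Delta)I\preceq LI$.

**Similarity.** Let $v$ lie in block $i$. For $m\in\mathcal G_i$, let $v^{(m)}$ be the restriction of $v$ to words ending in color $m$. The rest of $v$ lies on bases of $m$-chains and on leaves. A base enters (13) only through $d_0$, so

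$$\|E_m(v-v^{(m)})\|^2\le(\Delta/J^2)^2(1+P)\|v\|^2\le2P(200\mu B)^2\|v\|^2.$$

It follows that

$$\|(E_m-a_i\Pi_i)v\|^2\le\big[8P(200\mu B)^2+8\mu^2B^2\big]\|v\|^2+16\Delta^2\|v^{(m)}\|^2.$$

The vectors $v^{(m)}$ have disjoint supports, and $M_i/M\le2/B$. Let $Q=\frac1M\sum_mQ_m$. The variance of $Q_mv$ is at most its second moment about $(\mu I+A)v$, so

$$\frac1M\sum_{m=1}^M\|(Q_m-Q)v\|^2\le\Big(7\cdot10^5\mu^2BP+\frac{16\Delta^2}M\Big)\|v\|^2\le\delta^2\|v\|^2 .$$

Here we used $BP\le10^{-6}D^2$ and $\Delta\le2\cdot10^{-4}\sqrt M\delta$. All the matrices are block diagonal, so Assumption 1 holds.

### D.4 How far a schedule reaches

Take the schedule given by Lemma 3. Suppose client $m$ has $K_m$ contacts and $W_m$ calls in it, and put

$$h_m=K_m+W_m/\ell.$$

The *support* of $\mathcal V_t$ is the set of coordinates on which some vector in $\mathcal V_t$ is nonzero.

**Lemma 4.** *Every word that meets the support of $\mathcal V$ has length at most $T$, and each of its letters $(m,j)$ satisfies $j\le h_m$.*

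*Proof.* A call to client $m$ can enlarge the support in three ways.

1. The matrix $A$ adds neighboring positions within a word.
2. If a form $d_j$ of an $m$-chain involves a coordinate in the support, $E_m$ adds the other coordinates of that form.
3. The vector $b_m$ adds the coordinates of $d_0$ in the $m$-chain based at the empty word.

Each call increases the maximal word length by at most one. This proves the first claim.

Now track the largest depth of a letter of color $m$ that occurs anywhere in the support. Calls to other clients do not change it, and a call to $m$ raises it by at most one.

Suppose a call raises it to $j$. At that moment, $(m,j)$ occurs only as a last letter, and the support within those words lies in positions $1,\dots,\ell$. For the rest of the same contact, no letter of another color is appended, so $(m,j)$ remains a last letter. The depth can rise again only after the support in one of those words reaches position $2\ell+1$. Until then, the support there advances by at most one position per call.

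Two increases within one contact are therefore more than $\ell$ calls apart. A contact with $H$ calls raises the depth by at most $1+H/\ell$. Summing over the contacts of $m$ completes the proof. $\square$

### D.5 A conserved quantity

Let $S_i$ be the number of clients of $\mathcal G_i$ in the schedule, and define

$$\tau_i=\frac{S_i}P+\frac1J\sum_{m\in\mathcal G_i}h_m.$$

**Lemma 5.** *If $\tau_i\le1/2$, then $\|\Pi_i(\theta-v)\|^2\ge r^2/(2B)$ for every $v\in\mathcal V$.*

*Proof.* For a word $w$, let $u(w)$ be the product of $u_j$ over its letters $(m,j)$, with $u=1$ on the empty word. Let $q$ be the vector in block $i$ whose component on $w$ is $u(w)\mathbf e$.

We have $Aq=0$. On any $m$-chain, the forms $d_0,\dots,d_{J-1}$ vanish at $q$. Hence $E_mq$ is supported on leaves and on words ending in $(m,J)$. Since $\tau_i\le1/2$, we have $h_m<J$ for all $m\in\mathcal G_i$. By Lemma 4, $E_mq$ is orthogonal to $\mathcal V$. It is also orthogonal to $\theta$.

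For every client $m$, we therefore have $\langle q,b_m\rangle=0$. Moreover, $Q_mq$ is a multiple of $q$ plus a vector orthogonal to $\mathcal V$. Induction on $t$ gives

$$\langle q,v\rangle=0\qquad\text{for all }v\in\mathcal V.$$

Let $\tilde q$ be the restriction of $q$ to the words whose letters all satisfy $j\le h_m$. By Lemma 4, $\tilde q$ is also orthogonal to $\mathcal V$. The sum of $u_j^2$ over these permitted letters is at most $\tau_i$. Summing over word lengths,

$$\|\tilde q\|^2\le\sum_{k\ge0}\tau_i^k\le2.$$

Finally, $\langle\tilde q,\theta-v\rangle=r/\sqrt B$ for all $v\in\mathcal V$. The lemma follows from Cauchy–Schwarz. $\square$

### D.6 Proof of Theorem 2

If $\sum_i\tau_i\le B/4$, then at least half of the blocks have $\tau_i\le1/2$. Lemma 5 then gives $\operatorname{dist}(\theta,\mathcal V)^2\ge r^2/4>10\epsilon$, which contradicts Lemma 3. Hence

$$\frac S{BP}+\frac K{BJ}+\frac W{BJ\ell}>\frac1{20}.$$

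Our parameters satisfy $BJ\gtrsim\sqrt{n\Lambda}$ and $BJ\ell\gtrsim BJ\sqrt{L/\Delta}\gtrsim\sqrt{n\kappa}$. If $P<J$, then $BP\gtrsim D^2$. If $P=J$, the first term is at most the second, because $S\le K$. In both cases (3) follows.

For (4), repeat the construction with $D\le\Lambda$ in place of $\Lambda$. If $J<2$, then (4) follows from (11), whose instance has identical Hessians. Otherwise $P=J$. Since $-2\mu BI\preceq E_m-a_i\Pi_i\preceq2\Delta I$, we have $\|Q_m-Q\|_{\rm op}\le3\Delta\le\delta$. The instance thus belongs to the smaller class. The proof of Lemma 3 stays within that class, so the argument above gives (4). $\square$

### D.7 Proof of Theorem 3

We need two further bounds. They use the classical chains of Nesterov (2018) and Arjevani and Shamir (2015). We give the details because $\sigma$ must be controlled.

**Lemma 6.** *We have $W\gtrsim\sqrt\kappa$ and $K\gtrsim\sqrt{n\min\{N,\Lambda\}}$.*

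*Proof.* For an integer $J\ge2$, put $\rho=1-1/J$ and $\lambda=\mu J^2\rho$. For a constant $x_0$, consider the function of $(x_1,\dots,x_J)$ given by

$$\frac\mu2\sum_{j=1}^Jx_j^2+\frac\lambda2\Big[\sum_{j=1}^J(x_{j-1}-x_j)^2+(1-\rho)x_J^2\Big].\tag{14}$$

Its minimizer is $x_j=x_0\rho^j$. The coordinates $j>J/2$ carry at least a fraction $\rho^J/(1+\rho^J)\ge1/5$ of its squared norm.

*Computation.* If $\kappa<36$, use (11). Otherwise, give (14) to every client, with $J=\lfloor\sqrt\kappa/3\rfloor$ and with $x_0$ chosen so that $\|x_*\|=r$. This is an instance, because $\mu+4\lambda\le L$. Each call adds at most one coordinate to the support. Since $r^2/5>10\epsilon$, Lemma 3 gives $5W>J/2$.

*Communication.* Let $J=\lfloor\sqrt{\min\{N,\Lambda\}/(300M)}\rfloor$. If $J<2$, then $\min\{N,\Lambda\}=O(n)$, and (11) suffices.

Otherwise, take $B'=\lfloor M/2\rfloor$ copies of (14) on separate blocks, scaled equally so that $\|x_*\|=r$. Assign each block its own pair of clients. One receives the odd-numbered terms of the bracket and the other the even-numbered terms, each with coefficient $M\lambda/2$. Every client also receives $\frac\mu2\|x\|^2$.

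The private part of each client has Hessian norm at most $2\mu MJ^2$. Hence the smoothness constant is at most $3\mu MJ^2\le L$, and the squared similarity constant is at most $8\mu^2MJ^4\le\delta^2$.

At $x_*$, the gradient of link $j$ has at most two nonzero entries, each of magnitude $\mu MJ|x_j|$. The last term contributes one entry, of magnitude at most $\mu MJ|x_J|$. The terms held by one client have disjoint supports. The gradient variance is therefore at most $3\mu^2MJ^2r^2\le\sigma^2$, and this is an instance.

A contact adds at most one coordinate to the support. If $5K\le B'J/8$, then at least three quarters of the blocks receive at most $J/2$ contacts. This gives $\operatorname{dist}(x_*,\mathcal V)^2\ge\frac34\cdot\frac{r^2}5>10\epsilon$, which contradicts Lemma 3. Thus $K\gtrsim MJ\gtrsim\sqrt{M\min\{N,\Lambda\}}$. $\square$

We now prove Theorem 3. We have $n\lesssim S\le K\le W$ and $W\gtrsim\sqrt\kappa$. By Theorem 2, one of the following holds.

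1. $S\gtrsim D^2$. Then $(S,K,W)\gtrsim\mathsf{Par}$.
2. $K\gtrsim\sqrt{n\Lambda}$. Then $(S,K,W)\gtrsim\mathsf{Com}$.
3. $W\gtrsim\sqrt{n\kappa}$. If $N\le\Lambda$, Lemma 6 gives $K\gtrsim\sqrt{nN}$, so $(S,K,W)\gtrsim\mathsf{Loc}$. If $N>\Lambda$, Lemma 6 puts us in the second case. $\square$
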